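# Boosted Fitted Q-Iteration with Realizable Increments: The Exact Worst-Case Rate Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how fast Boosted Fitted Q-Iteration (B-FQI) converges in the worst case when its function space contains every increment of exact value iteration. We consider bounded spaces of finite pseudo-dimension, $n$ fresh samples per iteration, and a Bellman operator that is $L$-Lipschitz in the $L_2$-norm of the sampling distribution. Errors can grow at each iteration by the factor $\kappa=1+2L$ for arbitrary spaces and $\kappa=\sqrt{1+L^2}$ for convex ones, and neither factor can be lowered. The worst-case $L_2$ error of the best iterate is $n^{-\theta/2}$ with $\theta=\log(1/\gamma)/\log(\kappa/\gamma)$, up to an arbitrarily small change in the exponent. The lower bound uses a fixed finite MDP and a space designed for each $n$. It holds even for on-policy data and a convex, Bellman-complete space, on which plain FQI has error $O(\sqrt{\log n/n})$. We also find the exponent for every fixed shrinkage factor, and it is always $O(1-\gamma)$.

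## 1. Introduction

Fitted Q-Iteration (FQI) solves a reinforcement learning problem through a sequence of regressions onto Bellman targets (Ernst et al., 2005). If the function space is closed under the Bellman operator and the data have enough coverage, its sample complexity is polynomial in the accuracy and the horizon (Munos & Szepesvári, 2008; Chen & Jiang, 2019). Tosatto et al. (2017) proposed B-FQI, which fits the Bellman residual and adds the fit to the current estimate. Residuals shrink along exact value iteration, so one may hope that this saves samples.

Their finite-sample result (their Theorem 7) bounds the squared regression error at iteration $k$ by three terms. One measures how well the space approximates the $k$-th *increment* of exact value iteration, one is an estimation error, and one is a multiple of the sum of all earlier squared errors. Once unrolled, the last term grows geometrically. Is this growth an artifact of the proof?

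We show that it is not. An additive model keeps its old errors and relies on the regressor to cancel them. A space that contains the increments need not contain the required corrections, and its closest element can make the error larger. Statistical noise then grows like $\kappa^k/\sqrt n$ while the bias decays like $\gamma^k$, and the two meet far above $1/\sqrt n$.

Geometric error amplification is known for linear FQI under distribution shift and without Bellman completeness (Wang et al., 2021a;b; Perdomo et al., 2022). Ours needs neither. Tsitsiklis & Van Roy (1997) made on-policy temporal-difference learning diverge along a spiral with a nonconvex approximator, and our construction borrows the idea of a rotating error. The closest lower bound for exact least squares is by Xi & Xie (2026). They also let sampling noise select a wrong candidate, and show that FQI under completeness can pay a fourth power of the horizon. In their result the dependence on the accuracy remains $\varepsilon^{-2}$. Xia & Wainwright (2022) analyze a different boosting method, for reversible chains, which refits all coefficients at each iteration. We know of no earlier lower bound on the rate of B-FQI.

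This paper gives an upper bound that sharpens the one of Tosatto et al. (2017), and a lower bound with the same exponent. Both cover arbitrary and convex spaces, every Lipschitz constant and every fixed shrinkage factor. They show that, with increments in the space, the worst-case number of samples needed for value error $\varepsilon$ is $\varepsilon^{-\Omega(1/(1-\gamma))}$. When the space is also Bellman complete, boosting can be responsible for the whole loss.

## 2. Definitions

We consider a finite-action MDP with discount factor $\gamma\in(0,1)$, rewards in $[-1,1]$, mean reward $r$, optimal Bellman operator $T$ and optimal action-value function $Q^*$. When there is one action, $TQ=r+\gamma PQ$, where $P$ is the transition operator.

At iteration $k$ the algorithm receives a fresh dataset $\mathcal D^{(k)}_n$ of $n$ i.i.d. transitions $(X_i,A_i,R_i,X_i')$ with $(X_i,A_i)\sim\mu$.

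**Norms and Operators.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mu)$. Their empirical versions on $\mathcal D^{(k)}_n$ are $\|\cdot\|_k$ and $\langle\cdot,\cdot\rangle_k$. The Bellman residual of $Q_k$ and its empirical version are

$$\varrho_k=TQ_k-Q_k,\qquad \tilde\varrho_k(i)=R_i+\gamma\max_{a}Q_k(X_i',a)-Q_k(X_i,A_i).$$

**Assumption 1.**
(i) $\|TQ-TQ'\|\le L\|Q-Q'\|$ for all bounded $Q,Q'$.
(ii) The functions in the space $\mathcal F$ are bounded by 1, and their subgraphs have VC dimension at most $V$, where $V\geq 2$.

Adding a constant to $Q$ shows that $L\ge\gamma$. With one action and stationary $\mu$, the *on-policy* case, one can take $L=\gamma$. Tosatto et al. (2017) obtain (i) with $L=\gamma C_{\mu\to\infty}$, where $C_{\mu\to\infty}$ is the one-step concentrability coefficient (Farahmand, 2011). We do not require $L<1$. As usual, we assume that empirical minimizers exist and are measurable. Ties may be broken in any way.

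## 3. Boosted Fitted Q-Iteration and Its Exponent

Fix a shrinkage factor $\eta\in(0,1]$ (Friedman, 2001). Starting from $Q_0=0$, the algorithm computes

$$f_k\in\arg\min_{f\in\mathcal F}\|f-\tilde\varrho_k\|_k,\qquad Q_{k+1}=Q_k+\eta f_k .$$

For $\eta=1$ this is B-FQI. The truncation in its finite-sample analysis is at a level of at least 1, so it is inactive here. The regression error is $\epsilon_k=\varrho_k-f_k$.

The exact counterpart starts from $\bar Q_0=0$ and uses the *increments* $\varrho_k^*$:

$$\varrho^*_k=T\bar Q_k-\bar Q_k,\qquad \bar Q_{k+1}=\bar Q_k+\eta\varrho_k^* .$$

With $\alpha=1-\eta(1-\gamma)$, contraction gives $\|\bar Q_k-Q^*\|_\infty\le\alpha^k/(1-\gamma)$. The approximation error is $a_k=\inf_{f\in\mathcal F}\|f-\varrho_k^*\|$.

Set $\omega=\eta$ for arbitrary spaces and $\omega=\eta/2$ for convex spaces. Define

$$\kappa=\max_{z\in\mathbb C,\ |z|\le L}\big(|1-\omega+\omega z|+\omega|1-z|\big),\qquad \theta=\frac{\log(1/\alpha)}{\log(\kappa/\alpha)} .$$

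### 3.1. Remarks

The choice $z=i\gamma$ gives $\kappa\ge1-\omega+\omega\sqrt{1+\gamma^2}>1$, so $\theta<1$ always.

For $\eta=1$ and arbitrary spaces, the triangle inequality shows that the maximum is attained at $z=-L$. For convex spaces, the parallelogram law shows that it is attained at $z=iL$. The table gives $\kappa$ and, for $L=\gamma$, the exponent $2/\theta$ of the sample complexity $\varepsilon^{-2/\theta}$.

| Space | $\kappa$ | $\gamma=0.9$ | $\gamma=0.98$ | $\gamma\to1$ |
|---|---|---|---|---|
| arbitrary | $1+2L$ | 21.5 | 109 | $\sim 2\log 3/(1-\gamma)$ |
| convex | $\sqrt{1+L^2}$ | 7.6 | 35 | $\sim\log 2/(1-\gamma)$ |

**Shrinkage.** The weighted AM–GM inequality gives $\alpha\ge\gamma^\eta$ and $\kappa\ge(1+\gamma^2)^{\omega/2}$. Hence, in both cases and for every $\eta$,

$$\theta\le\frac{4\log(1/\gamma)}{\log(1+\gamma^2)},$$

which is $O(1-\gamma)$ as $\gamma\to1$.

## 4. Theoretical Analysis

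We first bound the effect of one iteration (Section 4.1), then derive a finite-sample bound (Section 4.2), and finally state the matching lower bound (Section 4.3).

### 4.1. Error Propagation

Let $e_k=Q_k-\bar Q_k$ and $d_k=\inf_{f\in\mathcal F}\|f-\varrho_k\|$.

**Theorem 2.** *Let Assumption 1(i) hold. Suppose that $f_k\in\mathcal F$ satisfies $\|f_k-\varrho_k\|^2\le(1+\delta^2)d_k^2+\zeta^2$ for some $\delta\in[0,1]$ and $\zeta\ge0$. Then*

$$\|e_{k+1}\|\le\big(\kappa+(1+L)\delta\big)\|e_k\|+2a_k+\zeta .$$

*Proof.* Put $s=f_k-\varrho_k^*$, $t=TQ_k-T\bar Q_k$ and $D=\varrho_k-\varrho_k^*=t-e_k$. Then $e_{k+1}=e_k+\eta s$, $\|t\|\le L\|e_k\|$ and $d_k\le\|D\|+a_k$.

For an arbitrary space, $\|s-D\|=\|f_k-\varrho_k\|\le(1+\delta)d_k+\zeta$.

For a convex space, let $\Pi$ be the projection onto its closure. The obtuse-angle property gives

$$\|f_k-\Pi\varrho_k\|^2\le\|f_k-\varrho_k\|^2-d_k^2\le\delta^2d_k^2+\zeta^2 .$$

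Since $\Pi$ is firmly nonexpansive, $\|\Pi\varrho_k-\Pi\varrho_k^*-D/2\|\le\|D\|/2$. Also $\|\Pi\varrho_k^*-\varrho_k^*\|=a_k$. Therefore $\|s-D/2\|\le\|D\|/2+\delta d_k+a_k+\zeta$.

In both cases $\|\eta s-\omega D\|\le\omega\|D\|+\delta\|D\|+2a_k+\zeta$, and so

$$\|e_{k+1}\|\le\|(1-\omega)e_k+\omega t\|+\omega\|t-e_k\|+(1+L)\delta\|e_k\|+2a_k+\zeta .$$

Identify a plane containing $e_k$ and $t$ with $\mathbb C$. Then $t=ze_k$ for some $|z|\le L$, so the first two terms sum to at most $\kappa\|e_k\|$. ∎

For exact regression and $\eta=1$, the factor $1+2L$ can also be read from Theorem 4 of Tosatto et al. (2017), which follows Farahmand & Precup (2012). Their finite-sample recursion, however, lets the sum of squared errors grow by a factor of at least $1+4(1+L)^2$ per iteration.

### 4.2. Finite-Sample Error Analysis

To preserve $\kappa$ we need a regression bound whose leading constant is close to one. The next lemma is standard, and Appendix A gives its derivation.

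**Lemma 3.** *Let Assumption 1(ii) hold. Let $(Z_i,Y_i)_{i\le n}$ be i.i.d. with $n\ge2$, $Z_i\sim\mu$ and $|Y_i|\le B$, where $B\ge1$. Let $y=\mathbb E[Y\mid Z=\cdot\,]$ and let $\hat f$ be a least-squares fit in $\mathcal F$. For $\delta\in(0,1]$, with probability at least $1-1/n$,*

$$\|\hat f-y\|^2\le(1+\delta)\inf_{f\in\mathcal F}\|f-y\|^2+\frac{c_0B^4V\log(nB/\delta)}{\delta n},$$

*where $c_0$ is a universal constant.*

**Theorem 4.** *Let Assumption 1 hold, let $K\ge1$ and $n\ge2$, and suppose that $a_k\le a$ for all $k<K$. With probability at least $1-K/n$, for all $k<K$,*

$$\max\big\{\|e_{k+1}\|,\ \|f_k-\varrho_k^*\|,\ \|\epsilon_k\|\big\}\le C\kappa^k\Big(a+K^3\sqrt{V\log(nK)/n}\Big),$$

*where $C$ depends only on $\gamma$, $L$ and $\eta$.*

*Proof.* We have $\|Q_k\|_\infty\le k$, so $|\tilde\varrho_k|\le2K+1$. Apply Lemma 3 at each iteration, conditionally on the past, with parameter $K^{-2}$. This gives the hypothesis of Theorem 2 with $\delta=1/K$ and $\zeta=O\big(K^3\sqrt{V\log(nK)/n}\big)$. Unrolling from $e_0=0$,

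$$\|e_k\|\le \exp(1+L)\,\frac{\kappa^k}{\kappa-1}\,(2a+\zeta)\qquad(k\le K).$$

The other two bounds follow from $f_k-\varrho_k^*=(e_{k+1}-e_k)/\eta$ and $\|\varrho_k-\varrho_k^*\|\le(1+L)\|e_k\|$. ∎

**Corollary 5.** *Let Assumption 1 hold, let $a_k\le a$ for all $k$, and suppose that $\Delta=a+n^{-1/2}<1$. For $K=\lceil\log(1/\Delta)/\log(\kappa/\alpha)\rceil$, with probability at least $1-K/n$,*

$$\|Q_K-Q^*\|\le C\sqrt V(\log n)^{7/2}\,\Delta^{\theta}.$$

*Proof.* We have $K=O(\log n)$, $\alpha^K\le\Delta^\theta$ and $\kappa^K\Delta\le(\kappa/\alpha)\alpha^K$. Add the bound of Theorem 4 to $\|\bar Q_K-Q^*\|\le\alpha^K/(1-\gamma)$. ∎

### 4.3. Lower Bound

Our main result is that neither $\kappa$ nor $\theta$ can be improved, whatever the stopping rule.

**Theorem 6.** *Fix $\gamma\in(0,1)$, $L\ge\gamma$, $\eta\in(0,1]$ and one of the following cases:*

- *(a) $\omega=\eta$, and $\mathcal F_n$ is countable;*
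- *(b) $\omega=\eta/2$, and $\mathcal F_n$ is a convex cone intersected with the unit ball of $\|\cdot\|_\infty$;*
- *(c) $\eta=1$, $\omega=1/2$, and $\mathcal F_n$ is convex, with $T\mathcal F_n\subseteq\mathcal F_n$ and $Q^*\in\mathcal F_n$.*

*For every $\xi\in(0,\kappa-1)$ there are a finite one-action MDP, a distribution $\mu$ of full support and, for all large $n$, a compact space $\mathcal F_n$ of the chosen type with the following properties. Assumption 1 holds with $V$ equal to the number of states, $\mu$ is stationary if $L=\gamma$, and $\varrho_k^*\in\mathcal F_n$ for every $k$. For some $c>0$ and $K=\Theta(\log n)$, with probability tending to 1,*

$$\|\epsilon_k\|\ge\frac{c\,(\kappa-\xi)^k}{\sqrt n\log n}\qquad\text{for }2\le k\le K,\tag{1}$$

$$\|Q_k-Q^*\|\ge n^{-\theta/2-\xi}\qquad\text{for all }k\ge0.\tag{2}$$

*In case (a) the space can also be taken symmetric, provided that (2) is restricted to $k\le\exp(n^{1/3})$.*

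The proof is in Section 5. Case (c) allows a direct comparison with FQI.

**Corollary 7.** *In case (c), run plain FQI from $0$ with the same spaces and datasets. After $\lceil\log n/\log(1/\gamma)\rceil$ iterations its error is $O(\sqrt{\log n/n})$ with probability tending to 1.*

*Proof.* The spaces built below contain $0$. Every iterate $Q'_k$ of FQI therefore lies in $\mathcal F_n$, and so does $TQ'_k$. Lemma 3 with $B=2$ and $\delta=1$ gives $\|Q'_{k+1}-TQ'_k\|=O(\sqrt{\log n/n})$. The state space is fixed and $\mu$ has full support, so the same bound holds in $\|\cdot\|_\infty$. In that norm $T$ is a $\gamma$-contraction. ∎

## 5. The Hard Instance

The MDP has four parts. *Signal* states carry the increments. A *coin* supplies an initial error of order about $n^{-1/2}$. Two *cycles* amplify the error, and a *ratchet* records it.

Throughout this section $n$ is large. The constants $c,C>0$ may change from line to line and may depend on the MDP, but never on $n$ or $k$.

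### 5.1. The MDP

**Parameters.** The function defining $\kappa$ is convex, so it has a maximizer $z$ with $|z|=L$. Since $\kappa>1$, we have $z\ne1$. Choose $q$ in the open disc with center $1-\omega+\omega z$ and radius $\omega|1-z|$, such that $\kappa-\xi<|q|<\kappa$. Put $v=(q-1)/\eta$ and $\nu=2\omega/\eta$. Thus $\nu=2$ in case (a) and $\nu=1$ otherwise. Membership in the disc is equivalent to

$$4m:=\nu\,\mathrm{Re}\big(\bar v(z-1)\big)-|v|^2>0 .$$

In case (a) let $\lambda=1$. Otherwise choose $\lambda\in(0,1)$ with $\alpha\lambda^2\ge1-\eta$. Take $|q|$ and $\lambda$ so close to $\kappa$ and 1 that

$$1-\frac{\log|q|}{\log\big(\kappa/(\alpha\lambda^2)\big)}<\theta+\xi .\tag{3}$$

This is possible because the left side tends to $\theta$. An integer $W$ and a number $\beta>0$ are fixed in Lemma 8.

**States.**

- There are three pairs of signal states, indexed by $i=0,1,2$. In pair $i$ the chain stays put with probability $(1+p_i)/2$ and otherwise moves to the other state of the pair. Here $p_i\in[0,1]$ solves $1-\eta+\eta\gamma p_i=\alpha\lambda^i$. The two states pay the deterministic rewards $(1-\gamma)/2$ and $-(1-\gamma)/2$.
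- The coin $x_c$ is absorbing and pays $\pm1$ with equal probabilities.
- The ratchet $x_+$ is absorbing and pays 0.
- The cycle states are $(j,1)$ and $(j,2)$ for $1\le j\le W$. They pay 0, and $j$ advances deterministically by one modulo $W$.

Each of the first eight states has mass $1/16$. The cycles have $\mu(j,\cdot)=M(\gamma/L)^{2j}$, with $M$ chosen to give them total mass $1/2$.

On the cycles, the successor map $x\mapsto x'$ is a bijection and $\gamma^2\mu(x)\le L^2\mu(x')$. On the other states $\mu$ is stationary. Hence Assumption 1(i) holds, and $\mu$ is stationary everywhere if $L=\gamma$. Any function space on these states has subgraph VC dimension at most the number of states.

Let $\phi_i$ equal $r$ on pair $i$ and 0 elsewhere. Then $P\phi_i=p_i\phi_i$, so

$$\varrho_j^*=\alpha^j\big(\phi_0+\lambda^j\phi_1+\lambda^{2j}\phi_2\big).\tag{4}$$

For $b\in\mathbb C$, let $Jb$ be the real function, supported on the cycles, defined by

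$$(Jb)(j,1)+i\,(Jb)(j,2)=\frac{b\,(z/\gamma)^j}{\sqrt{MW}} .$$

The map $J$ is a real-linear isometry, so $\langle Jb,Jb'\rangle=\mathrm{Re}(\bar b\,b')$. The functions $\gamma PJb$ and $J(zb)$ agree except at $j=W$, where each has norm at most $L|b|/\sqrt W$. Thus

$$\|\gamma PJb-J(zb)\|\le 2L|b|/\sqrt W.\tag{5}$$

### 5.2. The Function Spaces

Let $\sigma=1/(\sqrt n\log n)$ and $b_k=\sigma q^{k-2}$ for $k\geq0$. We plan for the $k$-th fit to exceed $\varrho_k^*$ by $s_k$, where

$$s_0=0,\qquad s_1^\pm=\frac{Jb_2\pm\sigma\mathbf 1_{x_c}}{\eta},\qquad s_k=J(vb_k)+\beta|b_k|\mathbf 1_{x_+}\quad(k\ge2).$$

Let $\mathcal Y$ consist of the cycles and the ratchet. The two functions $s_1^\pm$ agree on $\mathcal Y$, and we write $s_1$ when the sign is irrelevant. Since $b_k+\eta vb_k=b_{k+1}$, the planned error on $\mathcal Y$ at time $k\ge2$ is

$$u_k:=\eta\sum_{j<k}s_j\mathbf 1_{\mathcal Y}=Jb_k+\eta\beta\sum_{j=2}^{k-1}|b_j|\,\mathbf 1_{x_+}.$$

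Because $|q|>1$, both $\|s_k\|_\infty$ and $\|u_k\|_\infty$ are at most $C|b_k|$.

**Lemma 8.** *For $W$ large enough and $\beta$ small enough, for all $k\ge2$,*

$$\nu\langle s_k,(\gamma P-I)u_k\rangle-\|s_k\|^2\ge2m|b_k|^2 .$$

*Proof.* By (5), the cycles contribute at least $(4m-4L|v|/\sqrt W)|b_k|^2$. Since $\sum_{j=2}^{k-1}|b_j|\le|b_k|/(|q|-1)$, the ratchet contributes at least $-\beta^2\big(1+2/(|q|-1)\big)|b_k|^2$. ∎

Let $K$ be the largest integer with $\big(\kappa/(\alpha\lambda^2)\big)^K\le\sqrt n/(\log n)^4$. Then $K=\Theta(\log n)$. Define

$$E_k=\frac{\kappa^k(\log n)^{7/2}}{\sqrt n},\qquad\delta_n=\frac{E_K}{(\alpha\lambda^2)^K},\qquad\tau=\frac{|b_K|}{\alpha^K}.$$

Then $\tau\le\delta_n\le(\log n)^{-1/2}$, and $|b_j|\le\tau\alpha^j$ for all $j\le K$. Let

$$G=\{0\}\cup\{\varrho_j^*:j\ge0\}\cup\{\varrho_1^*+s_1^+,\ \varrho_1^*+s_1^-\}\cup\{\varrho_j^*+s_j:2\le j\le K\}.$$

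This set is compact and its elements are bounded by $1/2$. The spaces are:

- (a) $\mathcal F_n=G$, or $G\cup(-G)$ in the symmetric version.
- (b) The nonnegative combinations of the *generators* $G\cup\{\phi_0\}$ that are bounded by 1.
- (c) The convex hull of the *generators* $\{Q^*\}\cup\bigcup_{\ell\ge0}T^\ell G$.

Write $y_i(f)=\langle f,\phi_i\rangle/\|\phi_i\|^2$. In (b), the nonzero generators, normalized to $y_0=1$, form a compact set, so the cone is closed. In (c), the generators are bounded by $1/2$, and they form a compact set because $T^\ell G\to Q^*$ uniformly. The affine map $T$ sends this set into itself, so $T\mathcal F_n\subseteq\mathcal F_n$. Except in the symmetric version, every $f\in\mathcal F_n$ satisfies $f(x_+)\ge0$.

### 5.3. The Trajectory of B-FQI

We work on the intersection of three events. Each has probability tending to 1.

- **(E1)** $\|e_k\|\le CE_k$ and $\|f_k-\varrho_k^*\|\le CE_k$ for all $k\le K$. This is Theorem 4 with $a=0$ and $K+1$ iterations.
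- **(E2)** For all $k\le\exp(n^{1/3})$, the frequency of each state $x$ in $\mathcal D_n^{(k)}$ is within $n^{-1/4}$ of $\mu(x)$. This follows from Hoeffding's inequality and a union bound.
- **(E3)** The quantity $N=\frac1n\sum_iR_i\mathbf 1\{X_i=x_c\}$, computed on $\mathcal D^{(1)}_n$, satisfies $|N|\ge\sigma\sqrt{\log n}$. This follows from the central limit theorem.

The set $\mathcal Y$ is closed under transitions, and its rewards and transitions are deterministic. So $\tilde\varrho_k=(\gamma P-I)Q_k$ on $\mathcal Y$. By Lemma 8 and (E2), there is a constant $c_1>0$ such that, for $2\le k\le K$,

$$\|Q_k\mathbf 1_{\mathcal Y}-u_k\|_\infty\le c_1|b_k|\quad\Longrightarrow\quad\nu\langle s_k,\tilde\varrho_k\rangle_k-\|s_k\|_k^2\ge m|b_k|^2.\tag{6}$$

**Lemma 9.** *In case (a), $f_k=\varrho_k^*+s_k$ for $0\le k\le K$, with one of the two signs at $k=1$. Moreover, $f_k=\varrho_k^*$ for $K<k\le\exp(n^{1/3})$.*

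*Proof.* It suffices to treat $G\cup(-G)$, since the minimizers we find lie in $G$. Here $\lambda=1$, so the signal states are absorbing and $\varrho_j^*=\alpha^jr$.

Assume the claim before iteration $k$. Then $\tilde\varrho_k$ equals $\alpha^kr$ on the signal states. It is bounded by $C\tau\alpha^{\min(k,K)}$ on $\mathcal Y$, and by 2 at the coin.

Write a candidate as $g+s$, where $g$ is its part on the signal states. Its empirical loss minus that of $\varrho_k^*$ is

$$\|g-\alpha^kr\|_k^2+\|s\|_k^2-2\langle s,\tilde\varrho_k\rangle_k.\tag{7}$$

Suppose that $g\ne\alpha^kr$. If $s=0$, then (7) is positive. Otherwise $g=\pm\alpha^jr$ with $1\le j\le K$, and $\|s\|_\infty\le C\tau\alpha^j$. The first term of (7) is then at least

$$c\max(\alpha^j,\alpha^k)^2\ge c\,\alpha^j\alpha^{\min(k,K)}.$$

The part of the last term that comes from $\mathcal Y$ has size at most $C\tau^2\alpha^j\alpha^{\min(k,K)}$. The coin contributes only if $j=1$. It then contributes $O(\sigma)$, while the first term is at least $c\alpha^2$. So (7) is again positive.

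Every minimizer therefore has $g=\alpha^kr$. For $k=0$ and $k>K$, only $\varrho_k^*$ remains. For $k=1$ and $s=s_1^\pm$, (7) equals $\mp2\sigma N/\eta+O(\sigma^2)$, which is negative for one sign by (E3). For $2\le k\le K$ and $s=s_k$, (7) is negative by (6) with $\nu=2$. ∎

In a convex space the fit may mix increments from different iterations. The three decay rates in (4) are there to control this mixing.

**Lemma 10.** *In cases (b) and (c), $\|(f_k-s_k)\mathbf 1_{\mathcal Y}\|_\infty\le C\delta_n|b_k|$ for $0\le k\le K$.*

*Proof.* Fix $k\le K$ and consider the linear functional

$$\Phi_k=y_2-2\lambda^ky_1+\lambda^{2k}y_0 .$$

It satisfies $|\Phi_k(f)|\le C\|f\|$. By (4), $\Phi_k(\varrho_j^*)=\alpha^j(\lambda^j-\lambda^k)^2$. This vanishes for $j=k$ and is at least $(1-\lambda)^2\lambda^{2K}\alpha^j$ for $j\neq k$.

*Step 1: the other generators.* Let $h^\perp$ denote the part of $h$ outside the signal states. We claim that every generator $h$ other than $\varrho_k^*$ and $\varrho_k^*+s_k$ (with either sign if $k=1$) satisfies

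$$\|h^\perp\|_\infty\le C\tau\lambda^{-2K}\Phi_k(h),\tag{8}$$

$$0\le y_0(h)\le C\lambda^{-2K}\Phi_k(h)\qquad\text{if }k\ge1.\tag{9}$$

If $h\in G$ has signal part $\varrho_j^*$ with $j\ne k$, then $y_0(h)=\alpha^j$ and $\|h^\perp\|_\infty\le C\tau\alpha^j$, and both claims follow. They are immediate for $h=0$, and for $h=\phi_0$ because $\Phi_k(\phi_0)=\lambda^{2k}$.

In case (c) we have $\alpha=\gamma$. The remaining generators are $Q^*=\sum_i\varrho_i^*$ and

$$T^\ell g=\sum_{i<\ell}\varrho_i^*+(\gamma P)^\ell g,\qquad g\in G,\ \ell\ge1 .$$

The signal part of each is a sum of distinct increments that includes $\varrho_0^*$. Hence $\Phi_k(h)\geq0$ and $0\le y_0(h)\le1/(1-\gamma)$. For $k\ge1$ we also have $\Phi_k(h)\ge(1-\lambda)^2$, which gives (9).

If $h^\perp\ne0$, then $g=\varrho_j^*+s_j$ for some $1\le j\le K$, and $\|h^\perp\|_\infty\le C\tau\gamma^{j+\ell}$. The sum contains both $\varrho_0^*$ and $\varrho^*_{j+\ell}$, and at least one of these two indices differs from $k$. Thus $\Phi_k(h)\ge(1-\lambda)^2\lambda^{2K}\gamma^{j+\ell}$, which gives (8).

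*Step 2: they contribute little.* Expand $f_k$ in the generators as

$$f_k=w\varrho_k^*+ts_k+h,\qquad0\le t\le w,$$

where $h$ is a nonnegative combination of the generators of Step 1. For $k=1$, the term $ts_k$ stands for $t^+s_1^++t^-s_1^-$ with $t^\pm\ge0$ and $t=t^++t^-$. Inequalities (8) and (9) are preserved by nonnegative combinations.

By (E1), $\Phi_k(h)=\Phi_k(f_k-\varrho_k^*)\le CE_k$. Using (8) and $|q|<\kappa$,

$$\|h^\perp\|_\infty\le C\delta_n|b_K|\kappa^{k-K}\le C\delta_n|b_k|.\tag{10}$$

This proves the lemma for $k=0$. For $k\ge1$ we have $y_0(f_k-\varrho_k^*)=(w-1)\alpha^k+y_0(h)$. By (9) and (E1),

$$|w-1|\le C\lambda^{-2K}E_k/\alpha^k\le C\delta_n.\tag{11}$$

*Step 3: the planned error is taken in full.* We prove by induction on $k\ge1$ that $t=w$. Together with (10) and (11), whose constants do not depend on the induction, this proves the lemma.

Suppose that $t<w$. Then the generator $\varrho_k^*$ has positive weight, and a little of that weight can be moved to $\varrho_k^*+s_k$ without leaving $\mathcal F_n$. In case (b) this uses $\|f_k\|_\infty\le1/2+o(1)$, which follows from (E1). Optimality of $f_k$ therefore requires

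$$\langle s_k,\tilde\varrho_k-f_k\rangle_k\le0,\tag{12}$$

with both signs if $k=1$.

For $k=1$, (10) and (11) show that $Q_1^\perp$ and $f_1^\perp$ are $O(\sigma)$. The left side of (12) is thus $\pm\sigma N/\eta+O(\sigma^2)$. By (E3) it is positive for one sign, a contradiction.

For $k\ge2$, the induction hypothesis gives

$$\|Q_k\mathbf 1_{\mathcal Y}-u_k\|_\infty\le C\delta_n\sum_{j<k}|b_j|\le c_1|b_k| .$$

So (6) applies with $\nu=1$. Using (10) and $t\le1+C\delta_n$, the left side of (12) is

$$\langle s_k,\tilde\varrho_k\rangle_k-t\|s_k\|_k^2-\langle s_k,h^\perp\rangle_k\ge(m-C\delta_n)|b_k|^2>0,$$

again a contradiction. ∎

### 5.4. Proof of Theorem 6

By Lemmas 9 and 10, $f_k(x_+)\ge\beta|b_k|/2$ for $2\le k\le K$. The sequence $Q_k(x_+)$ starts at 0 and is nondecreasing. For the nonsymmetric spaces this holds for all $k$ and all data, because $f(x_+)\ge0$ on $\mathcal F_n$. For the symmetric space it holds up to $\exp(n^{1/3})$, by Lemma 9.

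For $2\le k\le K$ it follows that

$$\epsilon_k(x_+)=-(1-\gamma)Q_k(x_+)-f_k(x_+)\le-\beta|b_k|/2 .$$

Since $\mu(x_+)=1/16$ and $|q|>\kappa-\xi$, this proves (1).

For $k>K$, we have $Q^*(x_+)=0$ and $Q_k(x_+)\ge\eta\beta|b_K|/2$. Hence $\|Q_k-Q^*\|\ge c|b_K|$.

For $k\le K$, we have $y_0(Q^*-\bar Q_k)=\alpha^k/(1-\gamma)$ and $E_k\le\delta_n\alpha^k$. By (E1),

$$\|Q_k-Q^*\|\ge c\alpha^k-CE_k\ge\tfrac c2\alpha^K\ge\tfrac c2|b_K| .$$

Finally, the definition of $K$ gives

$$\frac{\log|b_K|}{\log n}\ \longrightarrow\ -\frac12\left(1-\frac{\log|q|}{\log\big(\kappa/(\alpha\lambda^2)\big)}\right).$$

By (3) this limit exceeds $-(\theta+\xi)/2$, which proves (2). ∎

**Remark: sixteen states.** For $\eta=1$ and $L=\gamma$, the ratio $z/\gamma$ is $-1$ or $i$. With $W=4$ the left side of (5) vanishes, so this $W$ suffices in Lemma 8. The MDP then has 16 states, $\mu$ is uniform and stationary, and $C_{\mu\to\infty}\le4$. For $\gamma<1/4$, the slow rate therefore occurs even though $\gamma C_{\mu\to\infty}<1$. This does not contradict Corollary 3 of Tosatto et al. (2017), which also requires a small relative regression error on every bounded target.

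**Remark: approximation error.** The exponent of $a$ in Corollary 5 is also tight. Suppose that regression is exact, and let the coin pay the deterministic reward $a$. Build the spaces (a) and (b) from the functions in (4), with $\sigma=a/\log(1/a)$ and with $K$ the largest integer such that $(\kappa/(\alpha\lambda^2))^K\le1/(a\log(1/a))$. These spaces approximate every true increment within $a$. Theorem 2 with $\delta=\zeta=0$ gives (E1) with $E_k=\kappa^ka$. Event (E2) is trivial, and $N=a/16$ dominates $\sigma$. The proof above then gives $\inf_k\|Q_k-Q^*\|\ge a^{\theta+\xi}$ for all small $a$.

## 6. Conclusion and Future Works

We determined the worst-case rate exponent of B-FQI when a bounded function space contains the increments of value iteration. The geometric growth allowed by the original analysis can be reduced to $\kappa^k$ and no further. Convexity lowers $\kappa$ but leaves it above one, and the same is true of any fixed shrinkage. Even on a convex, Bellman-complete space with on-policy data, fitting residuals can turn the nearly parametric rate of FQI into the rate $n^{-\Theta(1-\gamma)}$. A general guarantee that boosting saves samples therefore needs an assumption about how the space corrects past errors.

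The lower bound has limits. It concerns the error of the value function, and we have not proved a matching bound for the loss of the greedy policy. It is sharp in terms of the Lipschitz constant $L$, which may be smaller than $\gamma C_{\mu\to\infty}$. Its spaces are designed against the algorithm, and the convex ones are not symmetric. The exponents for symmetric convex spaces, for standard regression trees, and for shrinkage that decreases with $n$ are not determined here.

## References

Chen, J. and Jiang, N. Information-theoretic considerations in batch reinforcement learning. In *ICML*, 2019.

Ernst, D., Geurts, P., and Wehenkel, L. Tree-based batch mode reinforcement learning. *Journal of Machine Learning Research*, 6:503–556, 2005.

Farahmand, A.-M. *Regularization in Reinforcement Learning*. PhD thesis, University of Alberta, 2011.

Farahmand, A.-M. and Precup, D. Value pursuit iteration. In *NIPS*, 2012.

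Friedman, J. H. Greedy function approximation: a gradient boosting machine. *Annals of Statistics*, 29(5):1189–1232, 2001.

Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

Munos, R. and Szepesvári, C. Finite-time bounds for fitted value iteration. *Journal of Machine Learning Research*, 9:815–857, 2008.

Perdomo, J. C., Krishnamurthy, A., Bartlett, P., and Kakade, S. A complete characterization of linear estimators for offline policy evaluation. arXiv:2203.04236, 2022.

Tosatto, S., Pirotta, M., D'Eramo, C., and Restelli, M. Boosted fitted Q-iteration. In *ICML*, 2017.

Tsitsiklis, J. N. and Van Roy, B. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42(5):674–690, 1997.

Wang, R., Foster, D. P., and Kakade, S. M. What are the statistical limits of offline RL with linear function approximation? In *ICLR*, 2021a.

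Wang, R., Wu, Y., Salakhutdinov, R., and Kakade, S. M. Instabilities of offline RL with pre-trained neural representation. arXiv:2103.04947, 2021b.

Xi, S. and Xie, T. Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753, 2026.

Xia, E. and Wainwright, M. J. Krylov–Bellman boosting: super-linear policy evaluation in general state spaces. arXiv:2210.11377, 2022.

## A. Proof of Lemma 3

Let

$$U(f)=\|f-y\|^2,\qquad U_n(f)=\frac1n\sum_i\big(|f(Z_i)-Y_i|^2-|y(Z_i)-Y_i|^2\big).$$

Theorem 11.4 of Györfi et al. (2002) states that, for $s,t>0$ and $0<p\le1/2$,

$$\Pr\big\{\exists f\in\mathcal F:\ U(f)-U_n(f)\ge p\,(s+t+U(f))\big\}\le14\,\mathcal N_1\!\Big(\frac{tp}{20B}\Big)\exp\!\Big(-\frac{p^2(1-p)sn}{214(1+p)B^4}\Big).$$

Here $\mathcal N_1(x)$ is the largest empirical $L_1$ covering number of $\mathcal F$ at radius $x$. Their Theorem 9.4 gives $\log\mathcal N_1(x)=O(V\log(1/x))$ for $x\le1/4$.

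Take $p=\delta/4$, $t=1/n$ and $s=cB^4V\log(nB/\delta)/(p^2n)$, with $c$ a large universal constant. The probability above is then at most $1/(2n)$.

Next fix $f^\circ\in\mathcal F$ with $U(f^\circ)\le\inf_{\mathcal F}U+1/n$. The summands of $U_n(f^\circ)$ have mean $U(f^\circ)$, absolute value at most $4B^2$, and variance at most $16B^2U(f^\circ)$. By Bernstein's inequality, with probability at least $1-1/(2n)$,

$$U_n(f^\circ)\le(1+p)U(f^\circ)+O\big(B^2\log n/(pn)\big).$$

On the two good events,

$$(1-p)U(\hat f)\le U_n(\hat f)+p(s+t)\le U_n(f^\circ)+p(s+t).$$

The lemma follows because $(1+p)/(1-p)\le1+\delta$. ∎
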